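\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{$\ell_0$ Sparsifying Transform Learning with Global Linear Convergence and Local Optimality Guarantees for Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsifying transforms adapted to data are widely used in denoising and image reconstruction. Square transforms are commonly learned by the algorithms of Ravishankar and Bresler, which alternate hard thresholding with a closed-form transform update. Their convergence theorem concerns accumulation points, gives no rate, and asserts that these points are local minimizers. We show that this assertion fails on an open set of training data, and we prove new guarantees for all training matrices outside the zero set of a nonzero polynomial. For such data, the unmodified algorithms converge linearly from every initialization: the sparse codes converge, and the transforms converge up to orthonormal matrices that fix the limiting code. No generative model, sample size, or nondegeneracy of the limit is assumed. From almost every initialization, the limit is a local minimizer, even against arbitrarily large changes of the code, provided two counting conditions hold. For the sparsity-constrained problem, these conditions hold with probability tending to one for large noisy training sets. They can be dropped altogether if two arbitrarily small safeguards are added. The proofs rest on showing that the objective is generically a Morse--Bott function on every sparsity pattern.
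\end{abstract}

\section{Introduction}\label{intro}

Sparse models underlie many methods for compressing, denoising, and reconstructing signals. In the \emph{transform model} \cite{RB13}, a matrix $W$ maps a signal to a vector that is close to a sparse one. Sparse coding then amounts to thresholding, which makes the model cheap to apply and to learn. For training signals $Y_i$ forming the columns of $Y\in\R^{n\times N}$, Ravishankar and Bresler \cite{RB13,RB15} learn $W\in\R^{n\times n}$ by solving
\[
(\mathrm{P0})\quad \min_{W,X}\ \|WY-X\|_F^2+\lambda v(W)\quad\text{s.t.}\quad \|X_i\|_0\le s\ \ \forall\, i ,
\]
where $v(W)=\xi\|W\|_F^2-\log|\det W|$, the weights $\lambda,\xi$ are positive, and $1\le s<n$. Their Algorithm A1 minimizes exactly over $X$ and $W$ in turn.

The main theorem of \cite{RB15} states that the objective converges, that the iterates are bounded, and that every accumulation point is a fixed point and a local minimizer. Local minimality there refers to small changes of $W$, and to changes of $X$ in the union of a half-space and a small box. The theorem leaves open whether the iterates converge, and how fast. Moreover, its local minimality claim is incorrect. It relies on \cite[Lemma 8]{RB15}, according to which $\tr G-\log|\det(I+G)|$ has a local minimum at $G=0$. This function equals $\frac12\tr(G^2)+O(\|G\|_F^3)$, which is negative for small nonzero skew-symmetric $G$.

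Related guarantees are of two kinds. Without a data model, accumulation points of such schemes are known to be critical points \cite{RB15b,BJS}. For orthonormal transforms, the whole sequence converges if proximal terms are added \cite{BJS}, or under nondegeneracy conditions that exclude support switching and non-unique updates \cite{COMPOT}. With a sparse generative model and an initialization near the true transform, linear convergence is known for orthonormal or complete dictionaries \cite{RMN,LZFZ}. For a related $\ell_0$ scheme in robust principal component analysis, a local linear rate holds under nondegeneracy and contraction conditions at the limit \cite{Lyu}. General results on avoiding strict saddles \cite{Lee,LZT} concern smooth objectives, and yield second-order stationarity, which need not imply local minimality. To our knowledge, neither a linear rate from arbitrary initializations nor a valid model-free guarantee of local minimality is known for Algorithm A1.

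We say that a property holds for \emph{generic} $Y$ if it holds outside the zero set of a nonzero polynomial, which may depend on the dimensions and parameters of the problem. Such a property holds almost surely whenever $Y$ has a density. Our contributions are as follows.
\begin{itemize}
\item For generic $Y$, Algorithm A1 \emph{converges linearly from every initialization}, however ties and non-unique updates are resolved. The possible limits fall into finitely many orthonormal equivalence classes.
\item For generic $Y$ and almost every initialization, the limit is a \emph{local minimizer with no restriction on the change in $X$}. We prove this for Algorithm A1 under two counting conditions, and for a safeguarded version without them.
\item We exhibit an open set of data for which Algorithm A1 has a saddle as a fixed point. Thus ``almost every'' cannot be replaced by ``every''.
\item We extend these results to the formulation with sparsity penalties.
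\end{itemize}

Section \ref{form} describes the critical points of the learning problems, and Section \ref{alg} recalls the algorithms. Section \ref{main} states the convergence results, whose proofs are in the appendices. Section \ref{example} gives the saddle example, and Section \ref{conc} concludes.

\section{Learning Formulations and Properties}\label{form}

Let $g(W,X)$ be the objective of (P0), set to $+\infty$ when the constraint is violated. With weights $\eta_i>0$, the penalized problem of \cite{RB15} is
\[
(\mathrm{P1})\quad \min_{W,X}\ u(W,X)\triangleq\|WY-X\|_F^2+\lambda v(W)+\sum_{i=1}^N\eta_i^2\|X_i\|_0 .
\]
We treat both problems together. A \emph{pattern} is a set $S$ of positions in an $n\times N$ matrix. For (P0), we allow only patterns with exactly $s$ positions per column, and put $c_S=0$. For (P1), we allow all patterns, and put $c_S=\sum_{(j,i)\in S}\eta_i^2$. The projection $P_S$ retains the entries in $S$, and $P_S^\perp$ retains the others. For nonsingular $W$, define
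\[
F_S(W)=\|P_S^\perp(WY)\|_F^2+\lambda v(W)+c_S .
\]
Minimizing the objective over $X$ leaves $F(W)=\min_SF_S(W)$. We call $S$ \emph{active} at $W$ if it attains this minimum. The optimal codes for $W$ are the matrices $P_S(WY)$ with $S$ active. For (P0), $S$ is active when, in each column of $WY$, the retained magnitudes are at least the discarded ones. For (P1), it is active when the retained magnitudes in column $i$ are at least $\eta_i$ and the discarded ones are at most $\eta_i$. In both cases, $S$ is the only active pattern exactly when all these inequalities are strict.

The substitution
\begin{equation}\label{scale}
W=(2\xi)^{-1/2}W',\quad Y=(\lambda\xi)^{1/2}Y',\quad X=(\lambda/2)^{1/2}X',\quad \eta_i=(\lambda/2)^{1/2}\eta_i'
\end{equation}
turns either objective into the one with $\lambda=2$ and $\xi=1/2$, up to a positive factor and an additive constant. We use this normalization in Section \ref{example} and in Appendices \ref{appA} and \ref{appB}. Throughout, $\ip{A}{B}=\tr(AB^T)$.

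Let $\C_S$ be the set of critical points of $F_S$, and let $H_S(W)$ be its Hessian. Critical points need not be isolated, even for generic data. For example, if two rows of $S$ coincide, then rotating the corresponding rows of $W$ into each other leaves $F_S$ unchanged for every $Y$. The following proposition describes the structure that does hold. As in \cite{RB15}, we call feasible pairs $(W,X)$ and $(\Theta W,\Theta X)$ \emph{equivalent} when $\Theta$ is orthonormal.

\begin{prop}\label{land}
For generic $Y$, the following statements hold for all patterns $S,S'$.
\begin{enumerate}[(a)]
\item $\C_S$ is a compact real-analytic submanifold, whose components may have different dimensions. Its tangent space at each point $W$ is $\ker H_S(W)$. That is, $F_S$ is a Morse--Bott function.
\item If $W\in\C_S$, $W'\in\C_{S'}$ and $F_S(W)=F_{S'}(W')$, then $(W,P_S(WY))$ and $(W',P_{S'}(W'Y))$ are equivalent.
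\item Suppose that $S$ is active at some point of a component $\mathcal M$ of $\C_S$. Then the points of $\mathcal M$ at which both $S$ and another pattern are active form a null subset of $\mathcal M$. This subset is empty if $\mathcal M$ is a single point.
\item If every two rows of $S$ differ in more than $2n^2$ columns, then $\C_S$ is finite.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{appA}. The use of semialgebraic Sard theorems to study generic optimization problems is due to earlier work; see \cite{Ioffe,DIL}. The perturbations in \cite{DIL} include all linear tilts of the objective, and they make critical points isolated. Here only the data vary. The new step is to show that every null vector of the Hessian generates an explicit curve of critical points along which the data change only to second order.

\section{Transform Learning Algorithm}\label{alg}

\subsection{Algorithm}

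Algorithms A1 and A2 of \cite{RB15}, for (P0) and (P1) respectively, start from a nonsingular $W^0$ and repeat two steps for $k=0,1,\dots$.

\subsubsection{Sparse Coding Step}
Choose a pattern $S_k$ that is active at $W^k$, and set $X^k=P_{S_k}(W^kY)$.

\subsubsection{Transform Update Step}
Let $W^{k+1}$ be a global minimizer of $\|WY-X^k\|_F^2+\lambda v(W)$. Write $YY^T+\lambda\xi I=LL^T$, and let $Q\Sigma R^T$ be a singular value decomposition (SVD) of $L^{-1}Y(X^k)^T$. By \cite[Proposition 1]{RB15}, one minimizer is
\begin{equation}\label{update}
W^{k+1}=\tfrac12R\big(\Sigma+(\Sigma^2+2\lambda I)^{1/2}\big)Q^TL^{-1},
\end{equation}
and it is the only one if and only if $\Sigma$ is nonsingular.

A \emph{run} is any sequence generated in this way, with arbitrary choices whenever a step has several solutions. A sequence that begins with a transform update from an arbitrary code is a run after its first term is dropped.

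\subsection{Optional Safeguards}

Fix any $\tau>0$. The \emph{safeguarded} algorithms add the following rules.
\begin{enumerate}[(S1)]
\item If some row of $S_k$ has fewer than $n$ positions, add $\tau\|W-W^k\|_F^2$ to the objective of the transform update.
\item For A1 and $k\ge1$: if column $i$ of $P_{S_{k-1}}^\perp(W^kY)$ has norm below $\tau/k$, let $S_k$ agree with $S_{k-1}$ in that column.
\end{enumerate}
Rule (S1) is the usual proximal term, applied only when a row of the transform is rarely used. It is implemented by appending $\sqrt\tau I$ to $Y$ and $\sqrt\tau W^k$ to $X^k$ in \eqref{update}. Rule (S2) keeps the support of a signal that is already represented almost exactly. An iteration still costs $O(Nn^2+n^3)$ operations.

\section{Main Convergence Results}\label{main}

\subsection{Results for Problem (P0)}

The first theorem concerns the unmodified algorithm. It holds for all $n$, $N$, $s$, $\lambda$ and $\xi$.

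\begin{thm}\label{thm1}
For generic $Y$, there is a $\rho\in(0,1)$, independent of the initialization, with the following property. Every run of Algorithm A1 has an accumulation point $(W^*,X^*)$ such that, with $g^*=g(W^*,X^*)$,
\begin{align}
0\le g(W^{k+1},X^{k+1})-g^*&\le\rho^2\big(g(W^k,X^k)-g^*\big)\quad\text{for all large }k,\label{r1}\\
\|X^k-X^*\|_F&=O(\rho^k),\label{r2}\\
\min\big\{\|W^k-\Theta W^*\|_F:\ \Theta^T\Theta=I,\ \Theta X^*=X^*\big\}&=O(\rho^k).\label{r3}
\end{align}
If $X^*$ has rank $n$, or if every row of $S_k$ has at least $n$ positions for all large $k$, then $\|W^k-W^*\|_F=O(\rho^k)$.
\end{thm}

The implied constants may depend on the run. The matrix $\Theta$ in \eqref{r3} cannot be omitted in general. If $\Theta X^k=X^k$, then $\Theta W^{k+1}$ is also an optimal update, so an unused row may change sign at every iteration.

In \cite{RB15}, the accumulation points of one run are shown to be equivalent only in the sense of having the same cost. For generic data, equal cost forces orthonormal equivalence, even across different runs.

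\begin{cor}\label{cor1}
For generic $Y$, the limit $g^*$ takes finitely many values over all runs of Algorithm A1. Two runs with the same $g^*$ have equivalent pairs $(W^*,X^*)$.
\end{cor}

We turn to local optimality. Consider two conditions on a run.
\begin{enumerate}[(C1)]
\item Every row of every $S_k$ has at least $n$ positions.
\item Every column of $X^*$ has exactly $s$ nonzero entries.
\end{enumerate}
Condition (C1) asks that each row of the transform be used by $n$ signals, where the average usage is $sN/n$. Condition (C2) can fail only if some training signal is sparsified with zero error in the limit. Let $\mathcal O^*$ be the set of matrices $\Theta W^*$ for which $\Theta$ is orthonormal and $\Theta X^*$ has the same support as $X^*$.

\begin{thm}\label{thm2}
Let $Y$ be generic, and fix $\tau>0$. For Lebesgue almost every $W^0$, the following holds for
\begin{enumerate}[(a)]
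\item every run of Algorithm A1 from $W^0$ that satisfies (C1) and (C2), and
\item every run of the safeguarded Algorithm A1 from $W^0$.
\end{enumerate}
The iterates satisfy $\|W^k-W^*\|_F+\|X^k-X^*\|_F=O(\rho^k)$ for some $(W^*,X^*)$, with $\rho<1$ independent of $W^0$. The code $X^*$ is the unique optimal code for $W^*$. There are $c,\epsilon>0$ such that
\begin{equation}\label{growth}
g(W^*+dW,X^*+\Delta X)\ \ge\ g(W^*,X^*)+c\,\dist(W^*+dW,\mathcal O^*)^2
\end{equation}
for all $\|dW\|_F\le\epsilon$ and \emph{all} $\Delta X\in\R^{n\times N}$.
\end{thm}

Inequality \eqref{growth} is stronger than the one claimed in \cite[Theorem 1]{RB15}. It does not restrict $\Delta X$, and it gives quadratic growth away from the equivalent solutions.

The weight recommended in \cite{RB15} is $\lambda=\lambda_0\|Y\|_F^2$. With this choice, the preceding results hold for almost every $Y$, for all but finitely many $\lambda_0$ (Appendix \ref{appC}). For large random training sets, no condition on the run is then needed.

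\begin{cor}\label{cor2}
Fix $n$, $s$ and $\xi$, and let $\lambda=\lambda_0\|Y\|_F^2$ with $\lambda_0>0$ outside a countable set. Let the columns of $Y$ be drawn independently from a fixed density that is positive almost everywhere. Let $W^0$ be independent of $Y$ and have a fixed density. With probability tending to one as $N\to\infty$, the unmodified Algorithm A1 converges linearly to a strict local minimizer, and \eqref{growth} holds with $\|dW\|_F$ in place of the distance.
\end{cor}

The corollary covers any signal distribution corrupted by white Gaussian noise. The signals need not be sparsifiable.

\subsection{Result for Penalized Problem (P1)}

\begin{thm}\label{thm3}
Fix $\lambda$, $\xi$ and the weights $\eta_i$. For generic $Y$, the support of $X^k$ is eventually constant in every run of Algorithm A2. Theorems \ref{thm1} and \ref{thm2} and Corollary \ref{cor1} hold for Algorithm A2 with $u$ in place of $g$, and without (C2) or (S2).
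\end{thm}

Theorems \ref{thm1}--\ref{thm3} and Corollary \ref{cor1} are proved in Appendix \ref{appB}, and Corollary \ref{cor2} in Appendix \ref{appC}.

\section{A Saddle Point Example}\label{example}

The next proposition shows that the local minimality claims of \cite[Theorems 1 and 2]{RB15} fail even for generic data. It does not affect their other assertions.

\begin{prop}\label{saddle}
Let $n=3$, $N=12$, $s=1$, and $\lambda,\xi>0$. For every $Y$ in a nonempty open set, Algorithm A1 has a fixed point $(W,X)$ that is not a local minimizer of $g$. Both steps have unique solutions there, and the constant run satisfies (C1) and (C2). The same holds for Algorithm A2 and $u$ when the weights $\eta_i$ are equal and sufficiently small.
\end{prop}

\begin{IEEEproof}
Take $\lambda=2$ and $\xi=1/2$. For small $t>0$, put
\[
U=t\,[\,U_0\ \ U_0\ \ U_0\,],\qquad U_0=\begin{pmatrix}8&8&0&0\\7&-7&8&0\\7&-7&0&8\end{pmatrix}.
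\]
Let $S$ consist of the positions of the entries $8t$, and let $X=P_SU$ and $E=P_S^\perp U$. For (P1), take $\eta_i=7.5t$. Define $W=(I-EE^T)^{1/2}$ and $Y=W^{-1}U$. Then $S$ is the only active pattern at $W$, and each of its rows has at least three positions. Since $EX^T=0$, we have
\[
\tfrac12\nabla F_S(W)W^T=EU^T+WW^T-I=0,\qquad XU^T=XX^T\succ0 .
\]

Criticality and $XU^T\succ0$ imply that $W$ is the unique transform update for $X$. Indeed, $B=WL$ satisfies $BB^T=UU^T+WW^T=I+XU^T$, so it has an SVD $R\Lambda Q^T$ with $\Lambda\succ I$. Also $XY^TL^{-T}=XU^TB^{-T}=B-B^{-T}$. Hence $L^{-1}YX^T=Q(\Lambda-\Lambda^{-1})R^T$ is nonsingular, and \eqref{update} returns $R\Lambda Q^TL^{-1}=W$.

Let $\Omega$ be skew-symmetric, with $\Omega_{12}=p$, $\Omega_{13}=q$ and $\Omega_{23}=r$. To second order, the retained energy in the four columns of $e^\Omega U_0$ is
\[
128(1-p^2-q^2)+98(p+q)^2+64(1-p^2-r^2)+64(1-q^2-r^2).
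\]
Multiplication by $e^\Omega$ preserves the total energy and $v(W)$. Therefore
\begin{equation}\label{quad}
F_S(e^\Omega W)-F_S(W)=3t^2\big[192(p^2+q^2)-98(p+q)^2+128r^2\big]+O(\|\Omega\|_F^3).
\end{equation}
The form in brackets has eigenvalues $-4$, $192$ and $128$. Thus there are arbitrarily small $dW$ for which $(W+dW,\,X+P_S(dW\,Y))$ has a smaller objective than $(W,X)$.

It remains to perturb $Y$. Use the local coordinates $e^\Omega(I+Z)W$, with $Z$ symmetric. The regularizer does not depend on $\Omega$, and its quadratic part is $\|ZW\|_F^2+\|Z\|_F^2$. The sparsification error is $t^2$ times a fixed smooth function of $(\Omega,Z)$. Thus, for small $t$, the $Z$-block of the quadratic part of $F_S$ is uniformly positive definite, and its Schur complement is the quadratic form in \eqref{quad} plus $O(t^4)$. So $H_S(W)$ is nonsingular and indefinite. By the implicit function theorem, the critical point persists for all nearby $Y$. Indefiniteness, uniqueness of the active pattern, and positivity of $XU^T$ persist too, the last matrix being symmetric at every critical point.
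\end{IEEEproof}

\section{Conclusions}\label{conc}

For generic data, the alternating algorithms for square transform learning converge linearly from every initialization. Their limits can be saddles. From almost every initialization they are local minimizers, under counting conditions or with small safeguards.

The rate is asymptotic, and we give no explicit bound on $\rho$. Data confined to a lower-dimensional set, such as mean-subtracted or overlapping patches, are covered only after an arbitrarily small random perturbation of $Y$. We do not know whether (C1) and (C2) can be dropped from Theorem \ref{thm2}(a) under a suitable rule for choosing among optimal updates. We make no claim about global minimizers.

\appendices

\section{Proof of Proposition \ref{land}}\label{appA}

We use two published results. For $\mathbf A\subset\R^p\times\R^m$, write $\mathbf A_y=\{w:(w,y)\in\mathbf A\}$. Recall that a semialgebraic subset of $\R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial.

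\begin{fact}\label{sard}
Let $\mathbf A$ be closed and semialgebraic. For generic $y$ and every $w\in\mathbf A_y$, there is a $\kappa$ such that $\dist(w',\mathbf A_{y''})\le\kappa\|y'-y''\|$ for all $(w',y')\in\mathbf A$ near $(w,y)$ and all $y''$ near $y$.
\end{fact}

\begin{fact}\label{hardt}
Let $\mathbf A$ be semialgebraic. For generic $y$, we have $(\overline{\mathbf A})_y=\overline{\mathbf A_y}$.
\end{fact}

Fact \ref{sard} is Ioffe's theorem on generic metric regularity \cite[Theorem 1]{Ioffe}, for the set-valued map with graph $\mathbf A$. Fact \ref{hardt} follows from Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}, by which the pair $(\overline{\mathbf A},\mathbf A)$ is a topological product over a neighborhood of a generic $y$. We apply these facts to finitely many sets.

Take $\lambda=2$ and $\xi=1/2$, and fix $S$. Write $U=WY$, $X=P_SU$ and $E=P_S^\perp U$, and write $F_S(W;Y)$ when the data vary. The gradient in $W$ is $\nabla F_S=2(EY^T+W-W^{-T})$. So $W$ is critical if and only if
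\begin{equation}\label{crit}
\Gamma(W,Y)\triangleq EU^T+WW^T-I=0 .
\end{equation}
This equation reads $(EY^T+W)W^T=I$, so it forces $W$ to be nonsingular. Hence $\C_S$ is the fiber over $Y$ of the algebraic set $\mathbf C_S=\{(W,Y):\Gamma(W,Y)=0\}$. Taking the trace in \eqref{crit} gives $\|E\|_F^2+\|W\|_F^2=n$. Therefore $\C_S$ is compact, and
\begin{equation}\label{value}
F_S(W)=n-\log\big((\det W)^2\big)+c_S\qquad\text{for }W\in\C_S.
\end{equation}
Equation \eqref{crit} also shows that $EX^T$ is symmetric. In the next two lemmas, $Y$ is as in Fact \ref{sard} for $\mathbf C_S$.

\begin{lem}\label{kernel}
Let $W\in\C_S$ and $\Delta=DW\in\ker H_S(W)$. Then
\begin{equation}\label{kerprop}
D^T=-D,\qquad P_S^\perp(DX)=0,\qquad P_S(DE)=0 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $\dot Y\in\R^{n\times N}$. By Fact \ref{sard}, the data $Y+t\dot Y$ have a critical point $W_t=W+O(t)$. Thus
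\[
0=\nabla F_S(W_t;Y+t\dot Y)=H_S(W)(W_t-W)+t\,\partial_Y\nabla F_S(W;Y)[\dot Y]+O(t^2).
\]
Pairing with $\Delta$ gives $\ip{\Delta}{\partial_Y\nabla F_S(W;Y)[\dot Y]}=0$. Since also $H_S(W)\Delta=0$ and $\nabla F_S(W;Y)=0$, the function
\[
(W',Y')\mapsto\tfrac12\ip{DW'}{\nabla F_S(W';Y')}=\ip{D}{\Gamma(W',Y')}
\]
has zero differential at $(W,Y)$.

The map $(W,Y)\mapsto(W,X,E)$ is a smooth change of coordinates, in which $X$ and $E$ range freely over the matrices supported on and off $S$. In these coordinates the function is $\ip{D}{EX^T+EE^T+WW^T-I}$. Its gradient in $W$ is $(D+D^T)W$, so $D$ is skew-symmetric. The function then reduces to $\ip{DX}{E}=-\ip{X}{DE}$. Its gradients in $E$ and $X$ give the other two identities.
\end{IEEEproof}

\begin{lem}\label{curve}
Let $W\in\C_S$ and $\Delta\in\ker H_S(W)$. Then $\dist(W+t\Delta,\C_S)=O(t^2)$ as $t\to0$.
\end{lem}

\begin{IEEEproof}
Write $\Delta=DW$ and $V_t=(I+tD)W$. For small $t$, define
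\[
W_t=V_t\big(I-t^2V_t^{-1}DD^TV_t^{-T}\big)^{1/2},\qquad Y_t=W_t^{-1}V_tY .
\]
Then $W_t=W+t\Delta+O(t^2)$ and $Y_t=Y+O(t^2)$. Moreover, $W_tY_t=(I+tD)U$. By \eqref{kerprop}, the parts of this matrix on and off $S$ are $(I+tD)X$ and $(I+tD)E$. Since $W_tW_t^T=V_tV_t^T-t^2DD^T$, we obtain
\[
\Gamma(W_t,Y_t)=(I+tD)(EU^T+WW^T)(I+tD)^T-t^2DD^T-I=t(D+D^T)=0 .
\]
Thus $(W_t,Y_t)\in\mathbf C_S$, and Fact \ref{sard} gives $\dist(W_t,\C_S)\le\kappa\|Y_t-Y\|_F=O(t^2)$.
\end{IEEEproof}

\emph{Proof of (a).} Let $W\in\C_S$ and $K=\ker H_S(W)$. By the analytic implicit function theorem, the points near $W$ at which the $K^\perp$-component of $\nabla F_S$ vanishes form a graph $\{W+\Delta+\varphi(\Delta)\}$ over a neighborhood of $0$ in $K$. Here $\varphi$ is analytic, takes values in $K^\perp$, and is $O(\|\Delta\|_F^2)$. The critical points near $W$ correspond to the zeros of the analytic map $h(\Delta)=\nabla F_S(W+\Delta+\varphi(\Delta))$.

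Suppose that $h$ does not vanish identically near $0$. Let $h_m$, of degree $m$, be its lowest nonzero homogeneous part, and choose $\Delta\in K$ with $h_m(\Delta)\ne0$. Lemma \ref{curve} provides zeros of $h$ of the form $t\Delta+O(t^2)$. But $h$ equals $t^mh_m(\Delta)+O(t^{m+1})$ at such points, a contradiction. So $\C_S$ coincides with the graph near $W$.

\emph{Proof of (b).} By \eqref{value}, the triples $(W,W',Y)$ that satisfy the hypothesis form an algebraic set. It is defined by the two criticality equations and $e^{-c_S}(\det W)^2=e^{-c_{S'}}(\det W')^2$. Apply Fact \ref{sard} to this set. For each $\dot Y$, it contains triples $(W_t,W_t',Y+t\dot Y)$ with $W_t=W+O(t)$ and $W_t'=W'+O(t)$. Since $W$ is critical,
\[
F_S(W_t;Y+t\dot Y)=F_S(W;Y)+2t\ip{W^TE}{\dot Y}+O(t^2).
\]
The same expansion holds for $S'$, with $E'=P_{S'}^\perp(W'Y)$. The two values agree for all small $t$, and $\dot Y$ is arbitrary. Hence $W^TE=W'^TE'$.

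The equation $W^T\nabla F_S(W)=0$ gives $W^TW=I-W^TEY^T$, and likewise for $W'$. So $W^TW=W'^TW'$, which means that $\Theta=W'W^{-1}$ is orthonormal. Finally, $E'=\Theta^{-T}E=\Theta E$, and $W'Y-E'=\Theta(WY-E)$.

\emph{Proof of (c).} Let $\mathbf U_S\subset\mathbf C_S$ be the semialgebraic set on which $S$ is the only active pattern. We first show that every $(W,Y)\in\mathbf C_S$ at which $S$ is active lies in $\overline{\mathbf U_S}$.

Let $B$ be the indicator matrix of the positions in $S$ at which $X$ vanishes. For (P1), $B=0$. For (P0), $B_i\neq0$ implies $E_i=0$. In both cases $EB^T=0$. For small $t>0$, put
\[
X_t=(1+t)X+tB,\qquad E_t=(1-t)E,\qquad U_t=X_t+E_t .
\]
All the inequalities that make $S$ active are strict for $U_t$. The matrix $E_tX_t^T=(1-t^2)EX^T$ is symmetric, so $I-E_tU_t^T$ is symmetric, and it tends to $WW^T\succ0$. Define
\[
W_t=(I-E_tU_t^T)^{1/2}(WW^T)^{-1/2}W,\qquad Y_t=W_t^{-1}U_t .
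\]
Then $(W_t,Y_t)$ satisfies \eqref{crit}, lies in $\mathbf U_S$, and tends to $(W,Y)$.

Now let $Y$ be generic, and let $S$ be active at $W\in\mathcal M$. By Fact \ref{hardt}, $W$ is a limit of points of $\C_S$, for the same $Y$, at which $S$ is the only active pattern. By (a), these points eventually lie in $\mathcal M$. Hence the polynomial $\prod_{S'\ne S}(F_{S'}-F_S)$ does not vanish identically on the connected analytic manifold $\mathcal M$. Its zero set in $\mathcal M$ is therefore null.

\emph{Proof of (d).} Let $\Pi_i$ be the diagonal projection onto the positions of $S$ in column $i$. By Lemma \ref{kernel}, a nonzero null vector of the Hessian at a critical point $W$ yields a nonzero skew-symmetric $D$ with
\begin{equation}\label{comm}
(D\Pi_i-\Pi_iD)WY_i=0\qquad\forall\, i .
\end{equation}
Fix any nonsingular $W$ and nonzero skew-symmetric $D$, say with $D_{jl}\ne0$. Then $D\Pi_i\neq\Pi_iD$ whenever rows $j$ and $l$ of $S$ differ in column $i$. So \eqref{comm} confines $Y$ to a subspace of codimension greater than $2n^2$. The pairs $(W,D)$ form a set of dimension at most $2n^2$. Thus the semialgebraic set of such triples $(W,D,Y)$ has dimension less than $nN$, and so does its projection to $Y$. For generic $Y$, all critical points of $F_S$ are therefore nondegenerate, and by compactness there are finitely many. \hfill$\blacksquare$

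\section{Main Convergence Proof}\label{appB}

We treat Algorithms A1 and A2, with or without safeguards, at the same time. Let $Y$ satisfy Proposition \ref{land}, and assume that any $n$ of its columns are linearly independent, which is also a generic property. We establish the following in turn.
\begin{enumerate}[(i)]
\item Accumulation points are critical for both the old and the new pattern.
\item The objective converges linearly.
\item The codes converge linearly.
\item The transforms converge linearly in the sense of \eqref{r3}.
\item In the setting of Theorem \ref{thm2}, saddles and ties attract only a null set of initializations.
\item All other limits satisfy \eqref{growth}.
\end{enumerate}

Let $\tau_S>0$ be the normalized proximal weight if (S1) is in use and applies to $S$, and let $\tau_S=0$ otherwise. Define a positive semidefinite operator and its seminorm by
\[
A_S\Delta=P_S(\Delta Y)Y^T+\tau_S\Delta,\qquad \|\Delta\|_S^2=\ip{\Delta}{A_S\Delta}=\|P_S(\Delta Y)\|_F^2+\tau_S\|\Delta\|_F^2 .
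\]
We have $A_S\succ0$ if $\tau_S>0$, or if every row of $S$ has at least $n$ positions. Splitting $WY-X^k$ into its parts on and off $S_k$ shows that
\begin{equation}\label{prox}
W^{k+1}\in\arg\min_W\ F_{S_k}(W)+\|W-W^k\|_{S_k}^2 .
\end{equation}
Let $f_k=F_{S_k}(W^k)$, which is the objective at $(W^k,X^k)$, and let $d_k=\|W^{k+1}-W^k\|_{S_k}$. In the sparse coding step, the pattern of each column is either optimized or kept. Hence \eqref{prox} gives
\begin{gather}
f_{k+1}\le F_{S_k}(W^{k+1})\le f_k-d_k^2,\label{desc}\\
\nabla F_{S_k}(W^{k+1})=-2A_{S_k}(W^{k+1}-W^k),\qquad \|\nabla F_{S_k}(W^{k+1})\|_F\le2\|A_{S_k}\|^{1/2}d_k .\label{grad}
\end{gather}
The sublevel sets of $v$ are compact sets of nonsingular matrices, and the $W^k$ stay in one of them. So $f_k$ decreases to a finite limit $f^*$, and $d_k\to0$.

\begin{lem}\label{accum}
Suppose that $W^{k+1}\to W$, $S_k=S$ and $S_{k+1}=S'$ along a subsequence. Then $W\in\C_S\cap\C_{S'}$ and $F_S(W)=F_{S'}(W)=f^*$. Moreover, $P_S(WY)=P_{S'}(WY)$ and $H_{S'}(W)+2A_{S'}\succeq0$.
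\end{lem}

\begin{IEEEproof}
The values follow from \eqref{desc}, and $W\in\C_S$ follows from \eqref{grad}. For any nonsingular $V$, \eqref{prox} and \eqref{desc} give $f^*\le f_{k+2}\le F_{S'}(V)+\|V-W^{k+1}\|_{S'}^2$ along the subsequence. In the limit, $W$ minimizes $V\mapsto F_{S'}(V)+\|V-W\|_{S'}^2$. This gives $W\in\C_{S'}$ and the Hessian inequality. Proposition \ref{land}(b), in which necessarily $\Theta=I$, gives the equality of the codes.
\end{IEEEproof}

The next lemma follows the standard route from the Morse--Bott property to an error bound, and from there to a linear rate; compare \cite{AB,RebB}. Let $\bar W^k$ be a point of $\C_{S_k}$ nearest to $W^{k+1}$.

\begin{lem}\label{rate}
There is a $\rho\in(0,1)$, independent of the run, such that $f_{k+1}-f^*\le\rho^2(f_k-f^*)$ and $F_{S_k}(\bar W^k)=f^*$ for all large $k$. Moreover, $d_k+\|W^{k+1}-\bar W^k\|_F=O(\rho^k)$.
\end{lem}

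\begin{IEEEproof}
By Proposition \ref{land}(a), $\C_S$ has finitely many components. On each, $F_S$ and the rank of $H_S$ are constant. So there are finitely many critical values, and the nonzero eigenvalues of $H_S$ on $\C_S$ are bounded away from zero. If $\bar W\in\C_S$ is nearest to $W$, then $W-\bar W$ is orthogonal to the tangent space $\ker H_S(\bar W)$. Taylor's formula therefore gives a constant $C$ such that, for all $S$ and all $W$ close enough to $\C_S$,
\begin{equation}\label{eb}
\|W-\bar W\|_F\le C\|\nabla F_S(W)\|_F,\qquad |F_S(W)-F_S(\bar W)|\le C\|\nabla F_S(W)\|_F^2 .
\end{equation}

By Lemma \ref{accum} and compactness, $W^{k+1}-\bar W^k\to0$. So $F_{S_k}(\bar W^k)\to f^*$. These values lie in a finite set, and thus equal $f^*$ for large $k$. Now \eqref{desc}, \eqref{grad} and \eqref{eb} give, for large $k$,
\[
f_{k+1}-f^*\le F_{S_k}(W^{k+1})-f^*\le\gamma d_k^2\le\gamma(f_k-f_{k+1}),
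\]
where $\gamma>0$ does not depend on the run. Take $\rho^2=\gamma/(1+\gamma)$. The last claim follows from $d_k^2\le f_k-f^*$, \eqref{grad} and \eqref{eb}.
\end{IEEEproof}

\begin{lem}\label{codes}
There is an $X^*$ with $\|X^k-X^*\|_F=O(\rho^k)$. The pattern $S_k$ is eventually constant for Algorithm A2, for the safeguarded algorithms, and for runs of A1 that satisfy (C2).
\end{lem}

\begin{IEEEproof}
Let $J^k=(P_{S_{k+1}}-P_{S_k})(W^{k+1}Y)$. Then
\begin{equation}\label{jump}
X^{k+1}-X^k=J^k+P_{S_k}\big((W^{k+1}-W^k)Y\big)=J^k+O(\rho^k).
\end{equation}
Lemma \ref{accum} and compactness give $J^k\to0$, so $X^{k+1}-X^k\to0$. Consequently, if the retained entries of a column stay bounded away from zero for large $k$, then the pattern of that column is eventually constant. For A2 this applies to every column, since retained entries have magnitude at least $\eta_i$.

Consider A1. By Lemma \ref{rate} and Proposition \ref{land}(b), the residuals $P_{S_k}^\perp(\bar W^kY)$ for large $k$ differ from each other by orthonormal left factors. So their $i$th columns have a common norm $r_i$. The $i$th column of $P_{S_k}^\perp(W^{k+1}Y)$ then has norm $r_i+O(\rho^k)$.

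Suppose that $r_i=0$. The new pattern does not increase the residual of column $i$, and $J_i^k$ is the difference of the old and new residuals. Hence $J_i^k=O(\rho^k)$. If (S2) is in use, it freezes this column for all large $k$, because $\rho^k=o(1/k)$.

Suppose that $r_i>0$. Then (S2) eventually does not apply to column $i$. Since $J^k\to0$, the norm of the new residual also tends to $r_i$. For large $k$, some discarded entry, and hence every retained entry, has magnitude at least $r_i/(2\sqrt n)$. The pattern of the column is eventually constant, and then $J_i^k=0$.

In all cases $J^k=O(\rho^k)$, and summing \eqref{jump} proves the rate. Under (C2), the support of $X^*$ has $s$ positions per column and is eventually contained in $S_k$, so it equals $S_k$.
\end{IEEEproof}

\begin{lem}\label{transf}
Every accumulation point $W^*$ of $\{W^k\}$ satisfies \eqref{r3}, and there is a pattern $S$ with $W^*\in\C_S$, $F_S(W^*)=f^*$ and $X^*=P_S(W^*Y)$. If $A_{S_k}\succ0$ for all large $k$, then $\|W^k-W^*\|_F=O(\rho^k)$.
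\end{lem}

\begin{IEEEproof}
We have $P_{S_k}(W^{k+1}Y)=X^k+O(d_k)=X^*+O(\rho^k)$. Together with Lemma \ref{accum}, this gives the pattern $S$. By Proposition \ref{land}(b), for large $k$ there are orthonormal $\Theta_k$ with $\bar W^k=\Theta_kW^*$ and
\[
\Theta_kX^*=P_{S_k}(\bar W^kY)=X^*+O(\rho^k).
\]
Multiplying by $\Theta_k^T$ also gives $\Theta_k^TX^*=X^*+O(\rho^k)$. Split $\R^n$ into the range of $X^*$ and its orthogonal complement. In this splitting $\Theta_k=\operatorname{diag}(I,M_k)+O(\rho^k)$, where $M_k^TM_k=I+O(\rho^k)$. Replacing $M_k$ by its orthonormal polar factor yields an orthonormal matrix that fixes $X^*$ and lies within $O(\rho^k)$ of $\Theta_k$. Since $W^{k+1}=\Theta_kW^*+O(\rho^k)$, we obtain \eqref{r3}.

If $A_{S_k}\succ0$ for large $k$, then $\|W^{k+1}-W^k\|_F=O(d_k)$, because there are finitely many patterns. Summation gives the last claim.
\end{IEEEproof}

The objective at $(W^*,X^*)$ is $F_S(W^*)=f^*$; for (P1), note that the retained entries of $X^*$ have magnitude at least $\eta_i$. If $X^*$ has rank $n$, only $\Theta=I$ occurs in \eqref{r3}. Lemmas \ref{rate}--\ref{transf} thus prove Theorem \ref{thm1}. Corollary \ref{cor1} follows from Lemma \ref{transf}, the finiteness of the set of critical values, and Proposition \ref{land}(b). The corresponding parts of Theorem \ref{thm3} are proved as well.

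For Theorem \ref{thm2}, we reverse time. Even where the update \eqref{update} is discontinuous or not unique, \eqref{grad} shows that, whenever $A_{S_k}\succ0$,
\begin{equation}\label{back}
W^k=G_{S_k}(W^{k+1}),\qquad\text{where}\quad G_S(W)=W+\tfrac12A_S^{-1}\nabla F_S(W).
\end{equation}
The map $G_S$ is smooth on the nonsingular matrices, and it fixes each point of $\C_S$. For $A_S\succ0$, let $\mathcal Z_S$ be the set of $W\in\C_S$ such that
\begin{itemize}
\item $S$ is active at $W$ and $H_S(W)+2A_S\succeq0$; and
\item either $H_S(W)$ has a negative eigenvalue, or another pattern is also active at $W$.
\end{itemize}
The next proof combines a Lyapunov--Perron estimate, as in the classical theory of stable manifolds \cite{HPS}, with the covering argument of \cite{Lee}.

\begin{lem}\label{null}
Let $A_S\succ0$. Consider the sequences of nonsingular matrices with $V^k=G_S(V^{k+1})$ for all $k\ge0$, and $\|V^k-V\|_F=O(\rho^k)$ for some $V\in\mathcal Z_S$. Their initial terms $V^0$ form a null set.
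\end{lem}

\begin{IEEEproof}
In this proof, $\|\cdot\|$ denotes $\|\cdot\|_S$. Fix $\bar V\in\mathcal Z_S$, and let $\mathcal M$ be its component in $\C_S$. The derivative $\mathcal L=I+\frac12A_S^{-1}H_S(\bar V)$ of $G_S$ at $\bar V$ is self-adjoint and positive semidefinite for the inner product of $\|\cdot\|$. Let $\mathcal V_+$ be the sum of its eigenspaces with eigenvalues greater than $1$, and let $\mathcal V_0$ be the orthogonal complement. Superscripts $+$ and $\circ$ denote the components in these spaces. The dimension of $\mathcal V_+$ is the number of positive eigenvalues of $H_S(\bar V)$. We have $\|\mathcal L\|\le1$ on $\mathcal V_0$, and the restriction of $\mathcal L$ to $\mathcal V_+$ has an inverse of norm $\beta<1$. Fix $\theta$ with $\max(\beta,\rho)<\theta<1$.

For small $\varepsilon>0$, call one of the sequences \emph{local} if $\|V-\bar V\|<\varepsilon$ and $Z_k=V^k-V$ satisfies $\|Z_k\|\le\varepsilon\theta^k$ for all $k$. Then
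\[
Z_k=\mathcal LZ_{k+1}+\mathcal R(V,Z_{k+1}),\qquad \mathcal R(V,Z)=G_S(V+Z)-G_S(V)-\mathcal LZ .
\]
The derivative of $G_S$ is Lipschitz near $\bar V$. So, on the range of arguments considered,
\[
\|\mathcal R(V,Z)-\mathcal R(V',Z')\|\le C\varepsilon\|Z-Z'\|+C\|Z'\|\,\|V-V'\|,
\]
with $C$ independent of $\varepsilon$.

Take two local sequences, with limits $V$ and $V'$. Put $e_k=Z_k-Z_k'$ and $m=\sup_k\theta^{-k}\|e_k\|<\infty$. Then
\[
\|e_k-\mathcal Le_{k+1}\|\le b\,\theta^k,\qquad b=C\varepsilon\big(m+\|V-V'\|\big).
\]
Thus $\|e_k^\circ\|\le\|e_{k+1}^\circ\|+b\theta^k$ and $\|e_{k+1}^+\|\le\beta(\|e_k^+\|+b\theta^k)$. Since $e_k\to0$, these recursions give
\[
\|e_k^\circ\|\le\frac{b\,\theta^k}{1-\theta},\qquad \|e_k^+\|\le\beta^k\|e_0^+\|+\frac{b\,\theta^k}{\theta-\beta}.
\]
Choose $\varepsilon$ so that $C\varepsilon\big((1-\theta)^{-1}+(\theta-\beta)^{-1}\big)\le\frac12$, and so that the $\varepsilon$-ball about $\bar V$ meets no other component of $\C_S$. Then $m\le2\|e_0^+\|+\|V-V'\|$. Hence the initial term of a local sequence is a Lipschitz function of
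\[
(V,Z_0^+)\in(\mathcal Z_S\cap\mathcal M)\times\mathcal V_+ .
\]

If $H_S(\bar V)$ has a negative eigenvalue, then $\dim\mathcal M+\dim\mathcal V_+<n^2$ by Proposition \ref{land}(a). Otherwise this sum equals $n^2$, and $H_S\succeq0$ on all of $\mathcal M$, because its rank is constant there. In that case $\mathcal Z_S\cap\mathcal M$ consists of ties, and it is null in $\mathcal M$ by Proposition \ref{land}(c). In both cases the parameter set has zero $n^2$-dimensional Hausdorff measure. So the initial terms of local sequences form a null set.

Cover $\mathcal Z_S$ by countably many such balls. Since $\theta>\rho$, every sequence in the lemma has a tail that is local for one of them. Its initial term thus lies in the image of one of countably many null sets under an iterate of $G_S$. Smooth maps between spaces of the same dimension send null sets to null sets.
\end{IEEEproof}

\begin{lem}\label{qg}
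Let $W^*\in\C_S$ and $X^*=P_S(W^*Y)$. If $H_S(W^*)\succeq0$ and $S$ is the only active pattern at $W^*$, then there is a $c>0$ such that, for $W$ near $W^*$,
\[
F(W)\ge F(W^*)+c\,\dist(W,\C_S)^2\ge F(W^*)+c\,\dist(W,\mathcal O^*)^2 .
\]
\end{lem}

\begin{IEEEproof}
Near $W^*$, the pattern $S$ remains the only active one. So $F=F_S$ there, and the optimal code has support exactly $S$. Let $\bar W\in\C_S$ be nearest to $W$. It lies in the component of $W^*$, on which $H_S$ is positive semidefinite with nonzero eigenvalues bounded away from zero. Since $W-\bar W\perp\ker H_S(\bar W)$, Taylor's formula at $\bar W$ gives the first inequality. By Proposition \ref{land}(b), $\bar W\in\mathcal O^*$, which gives the second.
\end{IEEEproof}

We can now finish the proofs of Theorems \ref{thm2} and \ref{thm3}. In every run to which their local optimality statements apply, $A_{S_k}\succ0$ for all $k$. By Lemmas \ref{codes} and \ref{transf}, the iterates converge at the rate $O(\rho^k)$, and $S_k=S$ from some index $k_0$ on. By Lemma \ref{accum}, $W^*\in\C_S$ and $H_S(W^*)+2A_S\succeq0$. The gap $F_S(W^k)-F(W^k)$ is zero for $k\ge k_0$, or $O(k^{-2})$ under (S2). So $S$ is active at $W^*$.

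If $W^*\in\mathcal Z_S$, then $W^{k_0}$ lies in the null set of Lemma \ref{null}. By \eqref{back}, $W^0$ lies in the image of that set under $G_{S_0}\circ\cdots\circ G_{S_{k_0-1}}$. There are countably many finite sequences of patterns, so all such $W^0$ form a null set. For every other $W^0$, we have $W^*\notin\mathcal Z_S$. Then $X^*$ is the unique optimal code for $W^*$, and Lemma \ref{qg} applies. Since the objective at $(W,X)$ is at least $F(W)$ for every $X$, inequality \eqref{growth} follows. \hfill$\blacksquare$

\section{Data-Dependent Weight and Proof of Corollary \ref{cor2}}\label{appC}

Let $\lambda=\lambda_0\|Y\|_F^2$ in (P0). The normalized data $Y'$ in \eqref{scale} are then the radial projection of $Y$ onto the sphere of radius $(\lambda_0\xi)^{-1/2}$. The exceptional polynomial of the normalized problem depends only on $n$, $N$ and $s$. By restricting it to a ray on which it is not identically zero, we see that it vanishes identically on only finitely many spheres about the origin. On any other such sphere, its zeros form a null set. Thus, for all but finitely many $\lambda_0$, almost every $Y$ gives generic $Y'$. In Corollary \ref{cor2}, we exclude the union of these finite sets over $N$.

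Condition on $W^0$, which is almost surely nonsingular. Monotonicity gives $\lambda v(W^k)\le\|W^0Y\|_F^2+\lambda v(W^0)$. So all iterates lie in the compact set
\[
\mathcal K=\big\{W:\ v(W)\le v(W^0)+\|W^0\|_F^2/\lambda_0\big\},
\]
which depends on neither $Y$ nor $N$.

For $\bar W\in\mathcal K$ and $j\ne l$, choose $y$ so that entry $j$ of $\bar Wy$ is strictly the largest in magnitude and entry $l$ is strictly the smallest. This remains true for all transforms near $\bar W$ and all signals in an open ball about $y$. By compactness, finitely many balls suffice for all $W\in\mathcal K$ and all $j\ne l$. Each ball has positive probability. So, with probability tending to one, each contains more than $2n^2$ columns of $Y$. By dominated convergence, this probability still tends to one after averaging over $W^0$.

On this event, let $S$ be any pattern active at a point of $\mathcal K$. For all $j\ne l$, more than $2n^2$ columns of $S$ contain row $j$ but not row $l$. Hence (C1) holds, and $W^k\to W^*$ by Theorem \ref{thm1}. Any pattern $S$ that occurs infinitely often is active at $W^*$, and $W^*\in\C_S$. By Proposition \ref{land}(d), $W^*$ is isolated in $\C_S$. By Proposition \ref{land}(c), $S$ is the only active pattern at $W^*$, which implies (C2).

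Finally, consider the pairs $(Y,W^0)$ that admit a run satisfying (C1) and (C2), with final pattern $S$ and limit in $\mathcal Z_S$. They form a projection of a Borel set of sequences, and hence a Lebesgue measurable set. This set is null by Appendix \ref{appB} and Fubini's theorem. Outside it, Lemma \ref{qg} applies, with $\dist(W,\C_S)=\|W-W^*\|_F$ near $W^*$. Since $X^*$ is the unique optimal code for $W^*$, the local minimizer is strict. \hfill$\blacksquare$

\end{document}
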